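\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\JA}{\mathtt{JA}}
\newcommand{\av}{\mathtt{av}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\XX}{\mathtt{X}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Nal}{\mathrm{N}^{\alpha}}
\newcommand{\Nac}{\mathrm{N}^{\mathrm{ac}}}
\newcommand{\Core}{\mathrm{CoreN}^{\alpha}}
\newcommand{\GG}{\mathcal{G}}
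\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\lab}[1]{\mathtt{#1}}
\newcommand{\defs}[1]{\textbf{#1}}

\title{Representation theorems for actual and alpha powers over general concurrent game frames: more agents and fewer actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pauly's representation theorem describes the sets of states that coalitions can force in a concurrent game frame, their \emph{alpha powers}. Chen, Ju, and {\AA}gotnes considered the eight classes of frames obtained by keeping or dropping seriality, independence of agents, and determinism. They characterized alpha powers and \emph{actual powers} (exact outcome sets) in all eight classes for two agents, and later treated finitely many agents in the four classes without independence.
We prove that their conditions on alpha powers characterize all eight classes for every nonempty set of agents, finite or infinite. Moreover, the number of actions needed is bounded independently of the number of agents. For at least three agents and a state with $m\geq 6$ successors, the worst-case number of actions per agent is exactly $\binom{m}{\lfloor m/2\rfloor}$ in the four independent classes, which include Pauly's. It is exactly one more in the two classes with neither independence nor determinism, and $\Theta(m)$ more in the remaining two.
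For the actual powers of two agents, the worst-case number is exactly $2^m-1$ in all eight classes. Finally, for the four independent classes and any finite number $n\geq2$ of agents, we characterize the alpha powers of all coalitions jointly with the actual powers of individuals and of the empty and grand coalitions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Concurrent game frames, alpha powers, and actual powers}

In a \emph{concurrent game frame}, agents choose actions simultaneously, and their choices determine the next state. Such frames underlie Coalition Logic~\cite{Pauly} and many related systems. When a coalition fixes a joint action, a certain set of next states remains possible. This set is an \emph{actual power} of the coalition, and each of its supersets is an \emph{alpha power}. Listing the powers of every coalition at every state gives a \emph{neighborhood frame}, in which actions no longer appear.

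The standard definition makes three assumptions. Some action is always available (\emph{seriality}), available actions of disjoint coalitions can be combined (\emph{independence}), and an action of all agents together has a single outcome (\emph{determinism}). Li and Ju~\cite{LJ1,LJ2} made each assumption optional. This produces eight classes of \emph{general} concurrent game frames, which are named by the letters $\lab S$, $\lab I$, $\lab D$ of the assumptions retained.

\subsection{Alpha and actual representation}

A representation theorem gives conditions that single out the neighborhood frames induced by a class of game frames. For alpha powers and finitely many agents, the class $\lab{SID}$ was treated by Pauly~\cite{Pauly}, with a correction for infinite state sets by Goranko, Jamroga, and Turrini~\cite{GJT}. Earlier versions in social choice theory are due to Moulin~\cite{Moulin} and Peleg~\cite{Peleg}. The class $\lab{SD}$ was treated by Shi and Wang; see the account in~\cite{CJA2}. The actual powers of individual agents in the standard setting were characterized by van Benthem, Bezhanishvili, and Enqvist~\cite{BBE} for two agents, and by Ciardelli~\cite{Ciardelli} for finitely many.

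Our starting point is the work of Chen, Ju, and {\AA}gotnes~\cite{CJA1}; see also the short version~\cite{CJA3}. For two agents, they characterize actual powers in all eight classes and deduce a characterization of alpha powers. They also show that their conditions on actual powers are insufficient for three agents. In a sequel~\cite{CJA2}, they characterize both kinds of power for finitely many agents in the four classes that do not assume independence. For the independent classes, the sequel describes actual powers through auxiliary indices that stand for action profiles, and its alpha theorem does not cover these classes.

\subsection{The number of actions in a representation}

One also wants to know how large a game with prescribed powers has to be. At a state with $m$ successors, the construction of~\cite{CJA1} gives an agent up to $3(3^m-2^m)$ actions. For alpha powers in finite deterministic game forms, Boros, Elbassioni, Gurvich, and Makino~\cite{BEGM} observe that the constructions of Moulin and Peleg may be doubly exponential in the size of the effectivity function, and they reduce the number of actions to linear in that size. This is economical when the effectivity function has a short description. In general, however, that size grows with the number of agents even for fixed $m$, because each coalition may have powers of its own.

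We show that the dependence on the number of agents can be removed. An action need not mention any coalition, and one action can serve a whole chain of powers.

\begin{example}[Three ballots for any number of voters]
A committee of $n$ members considers options $1,2,3$. We want any group of more than $n/3$ members to be able to exclude one option of its choice, and any group of more than $2n/3$ members to be able to exclude two. Offer three ballots:
\[
\{1,2\}\supset\{1\},\qquad \{2,3\}\supset\{2\},\qquad \{3,1\}\supset\{3\}.
\]
A ballot with more than $n/3$ supporters confines the outcome to its first set. With more than $2n/3$ supporters, it confines the outcome to its second set. Any option that is not excluded may result. The six nontrivial powers are thus exercised with three actions per member.
\end{example}

\subsection{Our work}

Put $w(m)=\binom{m}{\lfloor m/2\rfloor}$. We obtain three results.

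First, we prove that the alpha conditions of~\cite{CJA1} characterize all eight classes for every nonempty set of agents (Theorems~\ref{thm:alpha-having} and~\ref{thm:alpha-enough}). Together with the lower bounds of Theorem~\ref{thm:lower}, the construction gives the following worst-case numbers of actions per agent, for at least three agents and a state with $m\geq3$ successors:
\[
\begin{array}{c|c}
\text{classes} & \text{actions needed per agent}\\ \hline
\lab I,\ \lab{SI} & \text{exactly } w(m)\\[2pt]
\lab{ID},\ \lab{SID} & \text{exactly } w(m), \text{ provided that } m\geq 6\\[2pt]
\epsilon,\ \lab S & \text{exactly } w(m)+1\\[2pt]
\lab D,\ \lab{SD} & \text{between } w(m)+\lceil m/2\rceil-1 \text{ and } w(m)+m
\end{array}
\]
The upper bounds hold for every set of agents, and the first two rows are exact already for two agents. To our knowledge, these bounds are new even in the setting of Moulin, Peleg, and Pauly.

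Second, we show that the two-agent actual representation theorem holds, in all eight classes, with $2^m-1$ actions per agent. This is optimal for every finite $m\geq 1$ (Theorems~\ref{thm:actual-enough} and~\ref{thm:lower}).

Third, for the four independent classes and finitely many, at least two, agents, we represent the two kinds of power by one game (Theorems~\ref{thm:mixed-having} and~\ref{thm:mixed-enough}). Alpha powers are prescribed for all coalitions. Actual powers are prescribed for individuals, the empty coalition, and the grand coalition, which for two agents are all the coalitions. The result extends the independent cases of the actual theorem of~\cite{CJA1}, as well as Ciardelli's theorem. In the classes $\lab{ID}$ and $\lab{SID}$ with $m\geq5$, the optimal number of actions is again $2^m-1$.

The paper is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the definitions and two standard tools.
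\item Section~\ref{sec:actual} treats the actual powers of two agents.
\item Section~\ref{sec:alpha} treats alpha powers for arbitrary agent sets. It does not depend on Section~\ref{sec:actual}.
\item Section~\ref{sec:mixed} treats the two kinds of power together.
\item Section~\ref{sec:lower} proves the lower bounds.
\item Section~\ref{sec:conclusion} lists what remains undetermined. Appendix~\ref{app:product} considers a stronger form of independence for infinite agent sets.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We first recall game frames and neighborhood frames, with the terminology of~\cite{CJA1}. We then reduce the construction of a frame to the construction of one game per state. We work in ZFC.

\subsection{Eight classes of general concurrent game frames}

Let $\AG$ be a nonempty set of agents, possibly infinite. A \defs{coalition} is a subset of $\AG$, and we write $i$ for $\{i\}$. Given a set $\AC$ of actions, $\JA_C$ is the set of maps $C\to\AC$, the \defs{joint actions} of $C$. A joint action of $\AG$ is a \defs{profile}.

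\begin{definition}[General concurrent game frames]
A \defs{general concurrent game frame} consists of nonempty sets $\ST$ and $\AC$ of states and actions, and functions $\out_C:\ST\times\JA_C\to\mathcal P(\ST)$ and $\av_C:\ST\to\mathcal P(\JA_C)$ for $C\subseteq\AG$, such that
\begin{align}
\out_C(s,\sigma_C)&=\bigcup\{\out_\AG(s,\sigma)\mid \sigma\in\JA_\AG,\ \sigma|_C=\sigma_C\}, \tag{GCI}\\
\av_C(s)&=\{\sigma_C\in\JA_C\mid \out_C(s,\sigma_C)\neq\emptyset\}. \tag{ODA}
\end{align}
The members of $\av_C(s)$ are \defs{available} at $s$. The frame is:
\begin{itemize}
\item \defs{serial} if no $\av_C(s)$ is empty;
\item \defs{independent} if $\sigma_C\cup\sigma_D\in\av_{C\cup D}(s)$ whenever $C\cap D=\emptyset$, $\sigma_C\in\av_C(s)$, and $\sigma_D\in\av_D(s)$;
\item \defs{deterministic} if $\out_\AG(s,\sigma)$ is a singleton whenever $\sigma\in\av_\AG(s)$.
\end{itemize}
\end{definition}

Let $\ES=\{\epsilon,\lab S,\lab I,\lab D,\lab{SI},\lab{SD},\lab{ID},\lab{SID}\}$. For $\XX\in\ES$, an \defs{$\XX$-frame} is a frame that has at least the properties whose initials occur in $\XX$. A frame \defs{uses at most $k$ actions at $s$} if $|\av_i(s)|\leq k$ for every agent $i$.

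Three consequences of (GCI) and (ODA) are used throughout. Extending a joint action can only shrink its outcome set. Restrictions of available joint actions are available. Every available joint action extends to an available profile.

\subsection{Neighborhood frames and representation}

The \defs{actual powers} of $C$ at $s$ are the sets $\out_C(s,\sigma_C)$ with $\sigma_C\in\av_C(s)$. The \defs{alpha powers} of $C$ at $s$ are their supersets in $\ST$.

\begin{definition}[Neighborhood frames and representation]
An \defs{actual neighborhood frame} on a nonempty set $\ST$ assigns a family $\Nac_C(s)\subseteq\mathcal P(\ST)$ to every coalition $C$ and state $s$. It \defs{$\AC$-represents} a general concurrent game frame on $\ST$ if $\Nac_C(s)$ is always the set of actual powers of $C$ at $s$.

An \defs{alpha neighborhood frame} likewise assigns families $\Nal_C(s)$, each closed under supersets. It \defs{$\alpha$-represents} a general concurrent game frame on $\ST$ if $\Nal_C(s)$ is always the set of alpha powers of $C$ at $s$. The set of inclusion-minimal members of $\Nal_C(s)$ is denoted by $\Core_C(s)$.
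\end{definition}

The set of \defs{successors} of $s$ is $\out_\emptyset(s,\emptyset)$ in a game frame, $\bigcup\Nac_\emptyset(s)$ in an actual neighborhood frame, and $\bigcup\Core_\emptyset(s)$ in an alpha neighborhood frame. Representation preserves this set.

As in~\cite{CJA1}, a representation theorem is split into \defs{havingness}, the necessity of a list of conditions, and \defs{enoughness}, their sufficiency.

\subsection{Local games and two tools}
\label{subsec:local}

A \defs{local game} consists of nonempty sets $A_i$ for $i\in\AG$ and a function $o:\prod_iA_i\to\mathcal P(\ST)$ with at least one nonempty value. Outcome sets and availability for coalitions are derived from $o$ by (GCI) and (ODA).

Suppose that each state is either given a local game or declared \defs{terminal}. Take a nonempty set $\AC$ that contains all the local actions. Let $\out_\AG(s,\sigma)$ be the local outcome when $\sigma$ is a profile of the local game at $s$, and $\emptyset$ in all other cases. This defines a general concurrent game frame. At a terminal state there are no powers, and at any other state the available joint actions and their outcomes are those of the local game. The frame is serial if no state is terminal. It is independent, or deterministic, if all the local games are. Hence enoughness can be proved one state at a time.

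The first tool is Hall's theorem~\cite{Hall}: a finite bipartite graph has a matching that covers its left side if every set of $k$ left vertices has at least $k$ neighbors. By counting edges, this condition holds if, for some $d\geq1$, all left degrees are at least $d$ and all right degrees are at most $d$.

The second tool is the modulo game of implementation theory, which is used for representation in~\cite{Pauly} and, with arbitrary groups, in~\cite{Ciardelli}. We extend it to infinite agent sets by the usual construction of infinite parity functions.

\begin{fact}[Nomination maps]
\label{fact:nomination}
For every nonempty set $T$ there is a map $\nu:T^{\AG}\to T$ such that, for all $z\in T^\AG$, $j\in\AG$, and $t\in T$, some $z'$ that differs from $z$ at most in coordinate $j$ satisfies $\nu(z')=t$.
\end{fact}

\begin{proof}
Give $T$ the structure of an abelian group. If $T$ is finite, use a cyclic group. Otherwise use a bijection with the finite subsets of $T$ under symmetric difference. Call two members of $T^\AG$ equivalent if they differ in finitely many coordinates, and choose a representative of each class. If $r$ represents the class of $z$, put $\nu(z)=\sum_i(z_i-r_i)$. Adding $d$ to $z_j$ keeps the class and adds $d$ to the value.
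\end{proof}

\section{Representing actual powers for two-agent frames with few actions}
\label{sec:actual}

In this section $\AG=\{a,b\}$. We recall the conditions of~\cite{CJA1}, introduce the sets that will serve as actions, and prove enoughness with a bound.

\subsection{Eight classes of \texorpdfstring{$\AC$}{AC}-representative actual neighborhood frames}

\begin{definition}[$\AC$-representative frames~\cite{CJA1}]
\label{def:ac}
An actual neighborhood frame is \defs{$\AC$-representative} if the following hold for all states $s$ and all coalitions $C\subseteq D$.
\begin{enumerate}
\item \defs{Triviality of the empty coalition:} $\Nac_\emptyset(s)$ has at most one member.
\item \defs{Liveness:} $\emptyset\notin\Nac_C(s)$.
\item \defs{Inclusion:} each member of $\Nac_D(s)$ is a subset of a member of $\Nac_C(s)$.
\item \defs{Decomposition:} each member of $\Nac_C(s)$ is a union of members of $\Nac_D(s)$.
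\end{enumerate}
Such a frame is an \defs{$\XX$-frame} if it satisfies, at every state $s$, the conditions below whose letters occur in $\XX$.
\begin{itemize}
\item[$\lab S$:] No $\Nac_C(s)$ is empty.
\item[$\lab I$:] If $C\cap D=\emptyset$, $X\in\Nac_C(s)$, and $Y\in\Nac_D(s)$, then $X\cap Y$ includes a member of $\Nac_{C\cup D}(s)$.
\item[$\lab D$:] All members of $\Nac_\AG(s)$ are singletons.
\end{itemize}
\end{definition}

By~\cite{CJA1}, these are exactly the frames that $\AC$-represent two-agent general concurrent game $\XX$-frames.

\subsection{Targets}
\label{subsec:targets}

Fix a state with $\Nac_\emptyset(s)=\{T\}$, and put $\GG=\Nac_\AG(s)$. By inclusion, all actual powers at $s$ are subsets of $T$. By decomposition, $T=\bigcup\GG$.

A \defs{target} of agent $i$ is a nonempty union of members of $\GG$ that is included in some member of $\Nac_i(s)$. Let $\RR_i$ be the set of targets of $i$. By liveness, inclusion, and decomposition,
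\[
\GG\cup\Nac_i(s)\ \subseteq\ \RR_i\ \subseteq\ \mathcal P(T)\setminus\{\emptyset\}.
\]
For every $S\in\RR_i$, choose $X_i(S)\in\Nac_i(s)$ with $S\subseteq X_i(S)$, taking $X_i(S)=S$ when $S\in\Nac_i(s)$. Thus $X_i$ maps $\RR_i$ onto $\Nac_i(s)$.

\subsection{Actual enoughness theorem with \texorpdfstring{$2^m-1$}{2\^{}m-1} actions}

\begin{theorem}[Actual enoughness theorem with few actions]
\label{thm:actual-enough}
Let $\AG=\{a,b\}$ and $\XX\in\ES$. Consider an $\AC$-representative $\XX$-frame in which every state has finitely many successors. It $\AC$-represents a general concurrent game $\XX$-frame that uses at most $2^m-1$ actions at each state with $m$ successors.
\end{theorem}

\begin{proof}
\textbf{Analysis of the task.}
If $\Nac_\emptyset(s)=\emptyset$, then all neighborhoods at $s$ are empty by inclusion, and we make $s$ terminal. This does not happen when $\lab S$ occurs in $\XX$. Otherwise we use the notation of Section~\ref{subsec:targets} and take $A_a=\RR_a$ and $A_b=\RR_b$. Both sets have at most $2^m-1$ members.

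We fill in a matrix with rows $\RR_a$ and columns $\RR_b$, leaving the cells of unavailable profiles blank. An entry $Z$ in the cell $(S,U)$ is \defs{safe} if $Z\in\GG$ and $Z\subseteq X_a(S)\cap X_b(U)$. Row $S$ is \defs{complete} if the union of its entries is $X_a(S)$, and column $U$ is complete if the union of its entries is $X_b(U)$. We need all entries to be safe, all rows and columns to be complete, and every member of $\GG$ to occur.

\medskip\noindent\textbf{Step 1: initial entries.}
For $Z\in\GG$ and $U\in\RR_b$ with $Z\subseteq X_b(U)$, write $Z$ in $(Z,U)$. For $S\in\RR_a\setminus\GG$ and $Z\in\GG$ with $Z\subseteq X_a(S)$, write $Z$ in $(S,Z)$.

The two rules concern different rows, and their entries are safe. By decomposition, all columns and all rows outside $\GG$ are now complete. For each $Z\in\GG$, the cell $(Z,Z)$ contains $Z$.

\medskip\noindent\textbf{Step 2: completing the rows in $\GG$.}
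For each $Z\in\GG$, choose an inclusion-minimal family $\Delta_Z\subseteq\GG$ with $Z\cup\bigcup\Delta_Z=X_a(Z)$. It exists by decomposition and finiteness. For $V\in\Delta_Z$, put
\[
c(Z,V)=\begin{cases} Z\cup V&\text{if } Z\subseteq X_b(V),\\ V&\text{otherwise.}\end{cases}
\]
In the first case $Z\cup V\subseteq X_b(V)$, so $c(Z,V)\in\RR_b$ in both cases. Write $V$ in the cell $(Z,c(Z,V))$, erasing any earlier entry. The new entry is safe, because $V\subseteq X_a(Z)$ and $V\subseteq c(Z,V)$.

By minimality, each $V\in\Delta_Z$ has a point that lies neither in $Z$ nor in another member of $\Delta_Z$. Since $V\subseteq c(Z,V)\subseteq Z\cup V$, the columns $c(Z,V)$ for $V\in\Delta_Z$ differ from each other and from $Z$. Hence $(Z,Z)$ still contains $Z$, and row $Z$ contains every member of $\Delta_Z$. All rows are now complete.

In the second case of the definition of $c$, the cell $(Z,V)$ was blank after Step~1. So every erasure in a column $U$ replaces an entry $Z$ in row $Z$ by an entry $V$ with
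\begin{equation}
\label{eq:erasure}
Z\cup V=U\subseteq X_a(Z).
\end{equation}

\medskip\noindent\textbf{Step 3: repairing the columns.}
Let $U$ be a column in which an erasure occurred. By~\eqref{eq:erasure}, only subsets of $U$ were erased. It therefore suffices to make the entries of the column cover $U$.

If $U\in\GG$, the cell $(U,U)$ already contains $U$. Suppose that $U\notin\GG$, and take $Z$ and $V$ from one erasure in this column. By~\eqref{eq:erasure}, $U\in\RR_a$. The cell $(U,U)$ is blank, since Steps~1 and~2 used only cells whose row or column lies in $\GG$. Write $Z$ in it, which is safe since $Z\subseteq U$. The column now contains both $Z$ and $V$, so it is complete again.

\medskip\noindent\textbf{Step 4: the remaining cells.}
In every blank cell that admits a safe entry, write one. Completeness is preserved.

\medskip\noindent\textbf{The local game has the required powers and properties.}
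By completeness, the action $S$ of agent $i$ has outcome set $X_i(S)$. So the actual powers of $i$ form $\Nac_i(s)$. All entries lie in $\GG$, and each member of $\GG$ occurs on the diagonal. So the actual powers of $\AG$ form $\GG$, and the only actual power of $\emptyset$ is $\bigcup\GG=T$.

If $\lab I$ occurs in $\XX$, every cell admits a safe entry, so all profiles are available. If $\lab D$ occurs in $\XX$, all entries are singletons.
\end{proof}

\paragraph{Remarks.}
Safe entries and Step~4 are taken from~\cite{CJA1}. There, conflicts between the needs of rows and those of columns are avoided by introducing three actions for each pair $Z\subseteq X$ of a grand-coalition power and an individual power. Steps~2 and~3 resolve these conflicts with a single action per target.

\section{Representing alpha powers for arbitrary agent sets}
\label{sec:alpha}

In this section $\AG$ is any nonempty set. We recall the alpha conditions, prove two auxiliary facts about chains of sets, and then establish havingness and enoughness.

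\subsection{Eight classes of \texorpdfstring{$\alpha$}{alpha}-representative alpha neighborhood frames}

\begin{definition}[$\alpha$-representative frames~\cite{CJA1}]
An alpha neighborhood frame is \defs{$\alpha$-representative} if the following hold for all states $s$ and all coalitions $C\subseteq D$.
\begin{enumerate}
\item \defs{Triviality of the empty coalition:} $\Nal_\emptyset(s)$ is empty or has exactly one minimal member.
\item \defs{Liveness:} $\emptyset\notin\Nal_C(s)$.
\item \defs{Groundedness:} each $X\in\Nal_C(s)$ includes some $Y\in\Nal_C(s)$ with $Y\subseteq\bigcup\Core_\emptyset(s)$.
\item \defs{Monotonicity:} $\Nal_C(s)\subseteq\Nal_D(s)$.
\end{enumerate}
Such a frame is an \defs{$\XX$-frame} if it satisfies, at every state $s$, the conditions below whose letters occur in $\XX$.
\begin{itemize}
\item[$\lab S$:] No $\Nal_C(s)$ is empty.
\item[$\lab I$:] If $C\cap D=\emptyset$, $X\in\Nal_C(s)$, and $Y\in\Nal_D(s)$, then $X\cap Y\in\Nal_{C\cup D}(s)$.
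\item[$\lab D$:] All members of $\Core_\AG(s)$ are singletons, and $\bigcup\Core_\emptyset(s)\subseteq\bigcup\Core_\AG(s)$.
\end{itemize}
\end{definition}

Consider a state $s$ of an $\alpha$-representative $\XX$-frame. If $\Nal_\emptyset(s)=\emptyset$, groundedness and liveness show that all neighborhoods at $s$ are empty. Otherwise $\Core_\emptyset(s)=\{T\}$ for a nonempty set $T$, and we put
\[
E_C=\{X\in\Nal_C(s)\mid X\subseteq T\}.
\]
The definition directly gives the following.
\begin{enumerate}[label=(E\arabic*)]
\item $E_\emptyset=\{T\}$, $\emptyset\notin E_C$, and $E_C\subseteq E_D$ for $C\subseteq D$.
\item $\Nal_C(s)$ consists of the supersets in $\ST$ of the members of $E_C$.
\item If $\lab I$ occurs in $\XX$, then $X\cap Y\in E_{C\cup D}$ for disjoint $C,D$ and all $X\in E_C$, $Y\in E_D$.
\item If $\lab D$ occurs in $\XX$, then $\{t\}\in E_\AG$ for every $t\in T$.
\end{enumerate}

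\subsection{Auxiliary facts about chains and ballots}

The first part of the next fact is classical; it is the chain form of Sperner's theorem~\cite{Sperner}. The second part will let us obtain determinism without additional actions.

\begin{fact}[Chain partitions]
\label{fact:chains}
Let $T$ be a finite set with $m\geq1$ elements.
\begin{enumerate}
\item The nonempty subsets of $T$ can be partitioned into $w(m)$ chains.
\item If $m\geq6$, the chains can be chosen and divided into $m$ groups so that, in each group, the least members of the chains cover $T$.
\end{enumerate}
\end{fact}

\begin{proof}
(1) Let $L_k$ be the family of $k$-element subsets of $T$, and let $h=\lceil m/2\rceil$. For $1\leq k<h$, a member of $L_k$ has $m-k\geq k+1$ supersets in $L_{k+1}$, and a member of $L_{k+1}$ has $k+1$ subsets in $L_k$. Hall's theorem gives an injection $u_k:L_k\to L_{k+1}$ with $X\subseteq u_k(X)$. In the same way, for $h<k\leq m$, there is an injection $L_k\to L_{k-1}$ that sends each set to a subset of it. Linking every set to its image partitions the nonempty sets into chains, each with exactly one member of $L_h$. There are $|L_h|=w(m)$ chains. A set of size at most $h$ is least in its chain exactly when it is not a value of any $u_k$.

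(2) Now $h\geq3$. We construct $m$ pairwise disjoint families $\BB_z$ of nonempty sets of size at most three, each with union $T$. Writing $\BB$ for the union of these families, we also ensure that:
\begin{enumerate}[label=(\roman*)]
\item $u_1$ can be chosen with no value in $\BB$;
\item every two-element subset of $T$ lies in at most one triple of $\BB$.
\end{enumerate}
This suffices. By~(ii), every pair lies in at least $m-3\geq3$ triples outside $\BB$, while a triple includes three pairs. So $u_2$ can also be chosen with no value in $\BB$. Each member of $\BB$ is then least in its chain. Put the chains that begin in $\BB_z$ into group $z$, and distribute the other chains arbitrarily.

\smallskip\noindent\emph{Case 1: $m\geq7$.}
Identify $T$ with $\mathbb Z/m\mathbb Z$. For $z\in T$, take the sets $\{x,y\}$ with $x+y=z$, allowing $x=y$. These $m$ families are pairwise disjoint, and each covers $T$. Obtain $\BB_z$ by replacing every set of the form $\{x,x+1\}$ with $\{x,x+1,x+3\}$. The differences $\pm1,\pm2,\pm3$ are distinct modulo $m$, so a pair lies in $\{x,x+1,x+3\}$ for at most one $x$. This proves~(ii), and shows that the families remain disjoint. For~(i), put $u_1(\{x\})=\{x,x+1\}$.

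\smallskip\noindent\emph{Case 2: $m=6$.}
Let $T=\{1,\dots,6\}$, and write sets as strings of digits. Take the families
\begin{gather*}
\{123,56,4\},\qquad\{145,36,2\},\qquad\{246,15,3\},\\
\{356,24,1\},\qquad\{12,34,5,6\},\qquad\{13,25,46\}.
\end{gather*}
They are pairwise disjoint and each covers $T$. Any two of the four triples share exactly one point, which gives~(ii). For~(i), send $1,2,3,4,5,6$ to $14,26,23,45,35,16$, respectively.
\end{proof}

\begin{definition}[Ballot systems]
Let $T$ be a nonempty set and $\XX\in\ES$. A \defs{ballot system} on $T$ is a set $P$ of \defs{ballots}, with a finite nonempty chain $K_p$ of nonempty subsets of $T$ for each $p\in P$, such that every nonempty subset of $T$ belongs to some $K_p$.

A ballot $p$ \defs{accepts} $t\in T$ if $t$ lies in every member of $K_p$. It is \defs{neutral} if $K_p=\{T\}$. If $\lab I$ occurs in $\XX$, every ballot is called \defs{free}; otherwise only the neutral ballots are. The system is \defs{adequate for $\XX$} if:
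\begin{itemize}
\item every $t\in T$ is accepted by a free ballot; and
\item when $\lab D$ occurs in $\XX$, there is a labeling $\ell:P\to T$ such that, for all $t,z\in T$, some free ballot with label $z$ accepts $t$.
\end{itemize}
\end{definition}

For finite $m\geq1$, define
\[
b_\XX(m)=\begin{cases}
w(m)&\text{if }\XX\in\{\lab I,\lab{SI}\},\\
w(m)&\text{if }\XX\in\{\lab{ID},\lab{SID}\}\text{ and }m\geq6,\\
w(m)+m-1&\text{if }\XX\in\{\lab{ID},\lab{SID}\}\text{ and }m\leq5,\\
w(m)+1&\text{if }\XX\in\{\epsilon,\lab S\},\\
w(m)+m&\text{if }\XX\in\{\lab D,\lab{SD}\}.
\end{cases}
\]

\begin{fact}
\label{fact:ballots}
Every nonempty set $T$ has a ballot system adequate for $\XX$. If $|T|=m$ is finite, there is one with $b_\XX(m)$ ballots.
\end{fact}

\begin{proof}
A neutral ballot is free and accepts every point. If $T$ is infinite, take one ballot with chain $\{X\}$ for each nonempty $X\subseteq T$, labeled arbitrarily, and add a neutral ballot for each label.

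If $T$ is finite, start with one ballot for each chain in Fact~\ref{fact:chains}. Each $t$ is accepted by the ballot whose chain contains $\{t\}$. This settles $\lab I$ and $\lab{SI}$. For $\lab{ID}$ and $\lab{SID}$ with $m\geq6$, label the $m$ groups of Fact~\ref{fact:chains}(2) by the $m$ points of $T$. For these classes with $m\leq5$, give all chains the same label and add a neutral ballot for each other label. For $\epsilon$ and $\lab S$, add one neutral ballot. For $\lab D$ and $\lab{SD}$, label the chains arbitrarily and add a neutral ballot for each label.
\end{proof}

\subsection{Alpha havingness theorem}

For finite $\AG$ the next theorem is in~\cite{CJA1}. We give the argument to show that it does not need finiteness.

\begin{theorem}[Alpha havingness theorem]
\label{thm:alpha-having}
Let $\AG$ be any nonempty set and $\XX\in\ES$. An alpha neighborhood frame that $\alpha$-represents a general concurrent game $\XX$-frame is an $\alpha$-representative $\XX$-frame.
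\end{theorem}

\begin{proof}
Fix $s$ and let $T=\out_\emptyset(s,\emptyset)$. If $T=\emptyset$, all neighborhoods at $s$ are empty and the game frame is not serial, so all required conditions hold at $s$.

Otherwise $\Core_\emptyset(s)=\{T\}$, and every coalition has an available joint action. Liveness follows from (ODA). Let $X\in\Nal_C(s)$ be witnessed by $\sigma_C\in\av_C(s)$. The set $\out_C(s,\sigma_C)\subseteq X\cap T$ witnesses groundedness. For $D\supseteq C$, extend $\sigma_C$ to an available profile and restrict that profile to $D$. The result witnesses $X\in\Nal_D(s)$.

In an independent frame, the union of witnesses for $X\in\Nal_C(s)$ and $Y\in\Nal_D(s)$, with $C\cap D=\emptyset$, is available and has its outcome set inside $X\cap Y$. In a deterministic frame, the actual powers of $\AG$ are the sets $\{t\}$ with $t\in T$, so these sets form $\Core_\AG(s)$.
\end{proof}

\subsection{Alpha enoughness theorem}

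\begin{theorem}[Alpha enoughness theorem]
\label{thm:alpha-enough}
Let $\AG$ be any nonempty set and $\XX\in\ES$. Every $\alpha$-representative $\XX$-frame $\alpha$-represents a general concurrent game $\XX$-frame. The latter can be chosen to use at most $b_\XX(m)$ actions at each state with a finite number $m\geq1$ of successors.
\end{theorem}

\begin{proof}
\textbf{Analysis of the task.}
States with $\Nal_\emptyset(s)=\emptyset$ are made terminal. There are none when $\lab S$ occurs in $\XX$. Fix any other state, with $T$ and $E_C$ as above. By (E2), a local game gives $C$ the right alpha powers if:
\begin{enumerate}[label=(R\arabic*)]
\item the outcome set of every available joint action of $C$ belongs to $E_C$;
\item every member of $E_C$ includes the outcome set of an available joint action of $C$.
\end{enumerate}
Take a ballot system $P$ from Fact~\ref{fact:ballots}, and let $A_i=P$ for every agent.

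\medskip\noindent\textbf{Step 1: what the supporters of a ballot enforce.}
For $p\in P$ and a coalition $D$, let $g_p(D)$ be the least member of the finite chain $(K_p\cup\{T\})\cap E_D$. By (E1), this chain contains $T$, we have $g_p(\emptyset)=T$, and $g_p(D')\subseteq g_p(D)$ whenever $D\subseteq D'$. If $p$ accepts $t$, then $t\in g_p(D)$ for every $D$.

For $\sigma_C:C\to P$, define its \defs{guarantee} by
\[
\gamma(\sigma_C)=\bigcap_{p\in P}g_p\bigl(\sigma_C^{-1}(p)\bigr).
\]
Call $\sigma_C$ \defs{admissible} if its range is finite and contains at most one ballot that is not free. Restrictions of admissible joint actions are admissible. So are their extensions by finitely many different free ballots. We claim the following.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma$ extends $\sigma_C$, then $\gamma(\sigma)\subseteq\gamma(\sigma_C)$.
\item If $\sigma_C$ is admissible, then $\gamma(\sigma_C)\in E_C$. In particular, $\gamma(\sigma_C)\neq\emptyset$.
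\item Every $X\in E_C$ includes $\gamma(\sigma_C)$ for some admissible $\sigma_C$.
\item Let $t\in\gamma(\sigma_C)$. If a profile $\sigma$ extends $\sigma_C$, and $\sigma(j)$ accepts $t$ for all $j\notin C$, then $t\in\gamma(\sigma)$.
\end{enumerate}

Claim (a) holds because the set of supporters of each ballot can only grow.

For (b), the case $C=\emptyset$ is immediate. If $\lab I$ occurs in $\XX$, the nonempty sets $\sigma_C^{-1}(p)$ form a finite partition of $C$, and we apply (E3) repeatedly. If $\lab I$ does not occur in $\XX$, each free ballot contributes the set $T$. Then $\gamma(\sigma_C)$ is $T$ or is $g_p(D)$ for some $D\subseteq C$, and it lies in $E_C$ by (E1).

For (c), choose $p$ with $X\in K_p$ and let all members of $C$ cast $p$. The guarantee is $g_p(C)\subseteq X$.

For (d), consider a ballot $p$. If some agent outside $C$ casts $p$, then $p$ accepts $t$. If not, $p$ has the same supporters in $\sigma$ as in $\sigma_C$. In both cases $t\in g_p(\sigma^{-1}(p))$.

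\medskip\noindent\textbf{Step 2: the outcome function.}
Put $o(\sigma)=\emptyset$ for inadmissible profiles. Then all inadmissible joint actions are unavailable. For admissible profiles there are two cases.

\smallskip\noindent\emph{Case 1: $\lab D$ does not occur in $\XX$.}
Put $o(\sigma)=\gamma(\sigma)$. We show that
\begin{equation}
\label{eq:guarantee}
\out_C(\sigma_C)=\gamma(\sigma_C)
\end{equation}
for every coalition $C$ and every admissible $\sigma_C$. The inclusion $\subseteq$ follows from (a). Given $t\in\gamma(\sigma_C)$, let all agents outside $C$ cast one and the same free ballot that accepts $t$. The resulting profile is admissible, and its outcome contains $t$ by (d). Now (b) and (c) give (R1) and (R2).

\smallskip\noindent\emph{Case 2: $\lab D$ occurs in $\XX$.}
Let $\ell$ be the labeling of $P$, and let $\nu$ be as in Fact~\ref{fact:nomination}. Put $o(\sigma)=\{\nu(\ell\circ\sigma)\}$ if this point lies in $\gamma(\sigma)$. Otherwise let $o(\sigma)$ be any singleton included in $\gamma(\sigma)$, which exists by (b).

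We show~\eqref{eq:guarantee} for $C\neq\AG$ and admissible $\sigma_C$. Again $\subseteq$ follows from (a). Let $t\in\gamma(\sigma_C)$, extend $\sigma_C$ as in Case~1, and choose $j\notin C$. By Fact~\ref{fact:nomination}, there is a label $z$ such that changing the label of $j$ to $z$ makes the value of $\nu$ equal to $t$. Replace the ballot of $j$ by a free ballot with label $z$ that accepts $t$. The new profile $\sigma$ is admissible, and $t\in\gamma(\sigma)$ by (d). Hence $o(\sigma)=\{t\}$.

Thus (R1) and (R2) hold for $C\neq\AG$. For $C=\AG$, (R1) follows from (E4). Equation~\eqref{eq:guarantee} for $C=\emptyset$ shows that every singleton included in $T$ is the outcome of a profile. Since the members of $E_\AG$ are nonempty subsets of $T$, this gives (R2).

\medskip\noindent\textbf{The local game has the properties corresponding to $\XX$.}
In both cases the available joint actions are exactly the admissible ones. If $\lab I$ occurs in $\XX$, these are the joint actions with finite range, and the union of two of them on disjoint coalitions has finite range. If $\lab D$ occurs in $\XX$, every available profile has a singleton outcome. The bound on the number of actions is that of Fact~\ref{fact:ballots}.
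\end{proof}

\paragraph{Remarks.}
Letting agents who make matching announcements act as a coalition, and intersecting what these coalitions enforce, is the idea of the classical constructions~\cite{Moulin,Peleg,Pauly}. The saving here comes from announcing only a chain, and from using the labels of the chains for the modulo game. The set of ballots depends only on $T$ and $\XX$.

For finitely many agents, mere existence in the independent classes can also be deduced from the $\lab{SID}$ theorem of~\cite{Pauly,GJT}, by setting terminal states aside and treating nondeterminism as the choice of an additional agent. That deduction gives neither the bounds nor the case of infinitely many agents.

\section{Representing alpha and actual powers together for finite-agent independent frames}
\label{sec:mixed}

In this section $\AG$ is finite, $|\AG|\geq2$, and $\XX\in\{\lab I,\lab{SI},\lab{ID},\lab{SID}\}$. A coalition is \defs{elementary} if it is empty, a singleton, or $\AG$. We ask when the alpha powers of all coalitions and the actual powers of the elementary ones come from the same game frame.

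\subsection{Four classes of representative mixed neighborhood frames}

A \defs{mixed neighborhood frame} is an alpha neighborhood frame together with families $\Nac_C(s)\subseteq\mathcal P(\ST)$ for all states $s$ and elementary coalitions $C$. It \defs{represents} a game frame if its alpha part $\alpha$-represents that frame and, for elementary $C$, the family $\Nac_C(s)$ is always the set of actual powers of $C$ at $s$.

\begin{definition}[Representative mixed frames]
A mixed neighborhood frame is a \defs{representative mixed $\XX$-frame} if the following hold, at every state $s$.
\begin{enumerate}[label=(M\arabic*)]
\item Its alpha part is an $\alpha$-representative $\XX$-frame.
\item Conditions 1--4 of Definition~\ref{def:ac} hold for elementary coalitions. If $\lab D$ occurs in $\XX$, all members of $\Nac_\AG(s)$ are singletons.
\item \defs{Generation:} for elementary $C$, the family $\Nal_C(s)$ consists of the supersets of the members of $\Nac_C(s)$.
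\item \defs{Refinement:} for every coalition $C$, each $X\in\Nal_C(s)$ includes some $Y\in\Nal_C(s)$ that is a union of members of $\Nac_\AG(s)$ and, for each $i\in C$, is included in a member of $\Nac_i(s)$.
\end{enumerate}
\end{definition}

\begin{example}[Refinement does not follow from the other conditions]
Let $\AG=\{a,b,c\}$ and $\ST=\{1,2,3\}$, with the same neighborhoods at each state. The actual powers of $a$ are $\{1,2\}$ and $\{1,3\}$, those of $\AG$ are the singletons, and $\emptyset$, $b$, $c$ have only $\ST$. Their alpha powers are given by (M3). Let $\{b,c\}$ have only the alpha power $\ST$, let $\{a,c\}$ have the alpha powers of $a$, and let $\{a,b\}$ have all sets with at least two elements. Then (M1)--(M3) hold for $\lab{SID}$, but (M4) fails for $C=\{a,b\}$ and $X=\{2,3\}$.
\end{example}

\subsection{Mixed havingness and enoughness theorems}

\begin{theorem}[Mixed havingness theorem]
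\label{thm:mixed-having}
Let $\AG$ be finite with $|\AG|\geq2$, and let $\lab I$ occur in $\XX$. A mixed neighborhood frame that represents a general concurrent game $\XX$-frame is a representative mixed $\XX$-frame.
\end{theorem}

\begin{proof}
(M1) is Theorem~\ref{thm:alpha-having}, and (M3) is the definition of alpha powers. For (M2), the empty coalition has only one joint action, and liveness follows from (ODA). Inclusion is witnessed by restricting a joint action. Decomposition holds because, by (GCI), the outcome set of $\sigma_C$ is the union of the outcome sets of its available extensions to $D$. The clause about singletons is determinism. For (M4), let $Y=\out_C(s,\sigma_C)$, where $\sigma_C$ witnesses $X$. It is a union of actual powers of $\AG$ by (GCI), and $Y\subseteq\out_i(s,\sigma_C|_i)$ for $i\in C$.
\end{proof}

\begin{theorem}[Mixed enoughness theorem]
\label{thm:mixed-enough}
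Let $\AG$ be finite with $|\AG|\geq2$, and let $\lab I$ occur in $\XX$. Every representative mixed $\XX$-frame represents a general concurrent game $\XX$-frame. At each state with a finite number $m$ of successors, the latter can be chosen to use at most $m(2^m-1)$ actions, and at most $2^m-1$ actions if $\lab D$ occurs in $\XX$ and $m\geq5$.
\end{theorem}

\begin{proof}
\textbf{Analysis of the task.}
If $\Nac_\emptyset(s)=\emptyset$, then $\Nal_\emptyset(s)=\emptyset$ by (M3). All neighborhoods at $s$ are then empty, $\lab S$ does not occur in $\XX$, and we make $s$ terminal. Otherwise $\Nac_\emptyset(s)=\Core_\emptyset(s)=\{T\}$ for a nonempty $T$.

We use the families $E_C$ of Section~\ref{sec:alpha}. We also use $\GG$, $\RR_i$, and $X_i(S)$ from Section~\ref{subsec:targets}, which involves only elementary coalitions. By (M3), $\Nac_C(s)\subseteq E_C$ for elementary $C$. For $X\subseteq T$, put
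\[
X^\circ=\bigcup\{Z\in\GG\mid Z\subseteq X\}.
\]
If $X\in E_C$, the set $Y$ provided by (M4) is included in $X^\circ$. Hence
\begin{equation}
\label{eq:interior}
X\in E_C\quad\text{implies}\quad X^\circ\in E_C.
\end{equation}

\medskip\noindent\textbf{Step 1: the actions.}
An action is a pair of a target and a label. We choose $A_i\subseteq\RR_i\times T$ such that:
\begin{enumerate}[label=(A\arabic*)]
\item every $S\in\RR_i$ is the target of some action in $A_i$;
\item for all $Z\in\GG$ and $z\in T$, there is $(S,z)\in A_i$ with $Z\subseteq S$.
\end{enumerate}
The choice $A_i=\RR_i\times T$ always works, and gives the first bound.

Suppose that $\lab D$ occurs in $\XX$ and $5\leq m<\infty$. Then $\GG=\{\{t\}\mid t\in T\}$. There is an injection $\varphi:T\times T\to\mathcal P(T)$ with $t\in\varphi(t,z)$. Indeed, a set of pairs with exactly $k$ different first coordinates has at most $km$ elements, and $2^m-2^{m-k}$ subsets of $T$ contain one of those coordinates. By concavity in $k$,
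\[
2^m-2^{m-k}\geq\frac km\,(2^m-1)\geq km,
\]
since $2^m-1\geq m^2$ for $m\geq5$. So Hall's theorem applies. For each $(t,z)$, put into $A_i$ the action $(\varphi(t,z),z)$ if $\varphi(t,z)\in\RR_i$, and the action $(\{t\},z)$ otherwise. For each $S\in\RR_i$ outside the range of $\varphi$, add one action with target $S$. Then (A1) and (A2) hold. Each nonempty subset of $T$ accounts for at most one action, so $|A_i|\leq2^m-1$.

\medskip\noindent\textbf{Step 2: guarantees.}
Let $S\subseteq T$ be nonempty, and let $D$ be a coalition with $S\in\RR_i$ for all $i\in D$. Define
\[
g_S(D)=\begin{cases}S&\text{if }|D|\geq2\text{ and }S\in E_D,\\[2pt] \bigcap_{i\in D}X_i(S)&\text{otherwise,}\end{cases}
\]
where the empty intersection is $T$. Then $S\subseteq g_S(D)$, and $g_S(D)\in E_D$ by (E1) and (E3). Moreover, $g_S(D')\subseteq g_S(D)$ for $D\subseteq D'$ when both are defined. This is clear if $D'$ falls under the first case. If it does not, then neither does $D$, and we compare two intersections.

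For $\sigma_C\in\prod_{i\in C}A_i$, put
\[
\gamma(\sigma_C)=\bigcap_{\emptyset\neq S\subseteq T} g_S\bigl(\{i\in C\mid \sigma_C(i)\text{ has target }S\}\bigr).
\]
By (E1) and (E3), $\gamma(\sigma_C)\in E_C$. Extending $\sigma_C$ can only shrink $\gamma(\sigma_C)$. Furthermore:
\begin{itemize}
\item[($*$)] If $Z\subseteq\gamma(\sigma_C)$, and a profile $\sigma$ extends $\sigma_C$ by actions whose targets include $Z$, then $Z\subseteq\gamma(\sigma)$.
\end{itemize}
To see this, note that a target $S$ chosen outside $C$ contributes a superset of $S$, and hence of $Z$. Every other $S$ has the same supporters in $\sigma$ as in $\sigma_C$.

\medskip\noindent\textbf{Step 3: the outcome function.}
For a profile $\sigma$, write $\nu(\sigma)$ for the value of the map of Fact~\ref{fact:nomination} on the labels of $\sigma$. By~\eqref{eq:interior} and liveness, $\gamma(\sigma)$ includes a member of $\GG$. If $\gamma(\sigma)\in\GG$, put $o(\sigma)=\gamma(\sigma)$. Otherwise let $o(\sigma)$ be a member of $\GG$ included in $\gamma(\sigma)$, chosen to contain $\nu(\sigma)$ if possible. In both cases, $\nu(\sigma)\in\gamma(\sigma)^\circ$ implies $\nu(\sigma)\in o(\sigma)$.

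All profiles are available, so the local game is independent. All outcomes lie in $\GG$, so it is deterministic if $\lab D$ occurs in $\XX$. We claim that
\begin{equation}
\label{eq:mixed}
\out_C(\sigma_C)=\gamma(\sigma_C)^\circ\qquad\text{for all }C\neq\AG\text{ and all }\sigma_C.
\end{equation}

\smallskip\noindent($\subseteq$) The outcome of any profile that extends $\sigma_C$ is a member of $\GG$ included in $\gamma(\sigma_C)$.

\smallskip\noindent($\supseteq$) Let $t\in Z\subseteq\gamma(\sigma_C)$ with $Z\in\GG$. There is an agent outside $C$. By (A2) and Fact~\ref{fact:nomination}, we can extend $\sigma_C$ to a profile $\sigma$ with $\nu(\sigma)=t$, using actions whose targets include $Z$. By ($*$), $Z\subseteq\gamma(\sigma)$. Hence $t\in\gamma(\sigma)^\circ$, and so $t\in o(\sigma)$.

\medskip\noindent\textbf{The local game has the required actual powers.}
By~\eqref{eq:mixed}, the outcome set of the empty coalition is $T^\circ=T$. An action of $i$ with target $S$ has outcome set $X_i(S)^\circ$, which is $X_i(S)$ by decomposition. By (A1), the actual powers of $i$ form $\Nac_i(s)$. If all agents choose the target $Z\in\GG$, the guarantee is $Z$, since $|\AG|\geq2$ and $Z\in E_\AG$. The outcome is then $Z$. So the actual powers of $\AG$ form $\GG$.

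\medskip\noindent\textbf{The local game has the required alpha powers.}
For elementary coalitions this follows from (M3). For any other $C$, we check (R1) and (R2) from the proof of Theorem~\ref{thm:alpha-enough}. Condition (R1) follows from~\eqref{eq:mixed} and~\eqref{eq:interior}. For (R2), let $X\in E_C$ and take $Y\subseteq X$ from (M4). Then $Y\in E_C$, and $Y\in\RR_i$ for every $i\in C$. By (A1), all members of $C$ can choose the target $Y$. Since $|C|\geq2$, their guarantee is $Y$, and their outcome set is included in $X$.
\end{proof}

\paragraph{Remarks.}
With two agents every coalition is elementary, so Theorems~\ref{thm:mixed-having} and~\ref{thm:mixed-enough} then characterize all actual powers.

Ciardelli~\cite[Theorem~2.2]{Ciardelli} shows that, for finitely many and at least two agents, families $\Nac_i(s)$ are the individual actual powers of an $\lab{SID}$-frame exactly when they are nonempty, have a common union $T$, and every choice of one member from each family has a nonempty intersection. Given such families, put $\Nac_\emptyset(s)=\{T\}$ and $\Nac_\AG(s)=\{\{t\}\mid t\in T\}$. Define the alpha powers of elementary coalitions by (M3), and those of any other $C$ as the supersets of the sets $\bigcap_{i\in C}X_i$ with $X_i\in\Nac_i(s)$. This is a representative mixed $\lab{SID}$-frame. So Theorem~\ref{thm:mixed-enough} recovers the sufficiency of his conditions, now with $2^m-1$ actions for $m\geq5$.

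\section{Fewer actions are not sufficient}
\label{sec:lower}

All frames in this section have a state set $T$ with $m$ elements. They have the same neighborhoods at every state, and every state has all of $T$ as successors. Recall that a frame of one class also belongs to every class with fewer letters.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $m\geq1$ be finite.
\begin{enumerate}
\item If $|\AG|\geq2$, there is a general concurrent game $\lab{SID}$-frame on $T$ such that, in every game frame with the same individual actual powers, some agent has at least $2^m-1$ available actions at each state.
\item If $|\AG|\geq2$, there is an $\alpha$-representative $\lab{SID}$-frame on $T$ such that, in every game frame that it $\alpha$-represents, some agent has at least $w(m)$ available actions at each state.
\item If $|\AG|\geq3$ and $m\geq3$, there is an $\alpha$-representative $\lab{SD}$-frame on $T$ with the following property. If it $\alpha$-represents a game frame that uses at most $w(m)+e$ actions at some state, where $e\geq 0$ is an integer, then $e\geq1$. If that game frame is deterministic, then $e\geq\lceil m/2\rceil-1$.
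\end{enumerate}
\end{theorem}

\begin{proof}
Fix different agents $a,b$, and put $h=\lceil m/2\rceil$.

(1) Order $T$ linearly. Let $a$ choose a nonempty $X\subseteq T$, let $b$ choose $t\in T$, and give every other agent one action. The outcome is $t$ if $t\in X$, and $\min X$ otherwise. Every nonempty subset of $T$ is an actual power of $a$, and different actual powers require different actions.

(2) Give $\AG$ all nonempty sets as alpha powers. Give a coalition $C\neq\AG$ all sets of size at least $h$ if $a\in C$, and only $T$ if $a\notin C$. This is clearly an $\alpha$-representative $\lab{SD}$-frame. Of two disjoint coalitions, one has only the power $T$, so condition $\lab I$ follows from monotonicity. Each of the $w(m)$ sets of size $h$ is a minimal alpha power of $a$. It must therefore be the outcome set of an action of $a$.

(3) Give $\emptyset$ only $T$, give $\AG$ all nonempty sets, and give every other coalition all sets of size at least $h$. This is an $\alpha$-representative $\lab{SD}$-frame. Consider a game frame that it $\alpha$-represents, and a state at which at most $w(m)+e$ actions are used.

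As in (2), for each agent $i$ and each set $X$ of size $h$, we can fix an action $x_{i,X}$ of $i$ with outcome set exactly $X$. Call these actions \emph{principal}. Each agent has at most $e$ other available actions.

No available profile contains both $x_{i,X}$ and $x_{j,Y}$ with $i\neq j$ and $X\neq Y$. Otherwise $X\cap Y$, which has fewer than $h$ elements, would be an alpha power of $\{i,j\}\neq\AG$.

Suppose that $e=0$. Then every available profile has the form $(x_{i,X})_{i\in\AG}$ for some $X$. It is the only available profile that extends $x_{a,X}$, so its outcome set is $X$ by (GCI). Since $h\geq2$, no singleton is an alpha power of $\AG$, a contradiction.

Now suppose that the game frame is deterministic. Extend some $x_{a,X}$ to an available profile, and restrict this profile to $\AG\setminus\{b\}$. The outcome set of the restriction has at least $h$ elements. By determinism, the restriction has at least $h$ available extensions. In each of them $b$ plays either $x_{b,X}$ or an action that is not principal. Hence $1+e\geq h$.
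\end{proof}

Parts (2) and (3), together with Theorem~\ref{thm:alpha-enough}, give the table in the introduction. Part (1) shows that the bound $2^m-1$ in Theorems~\ref{thm:actual-enough} and~\ref{thm:mixed-enough} cannot be lowered. The next proposition shows that the bound $w(m)$ for $\lab{SID}$ needs some restriction on $m$.

\begin{proposition}
There is a three-agent $\alpha$-representative $\lab{SID}$-frame with $m=2$ that does not $\alpha$-represent any general concurrent game $\lab{SID}$-frame using at most $w(2)=2$ actions at each state.
\end{proposition}

\begin{proof}
Let $\AG=\{a,b,c\}$ and $T=\{0,1\}$. Give $\AG$ all nonempty sets, give $\{a,b\}$ the sets $\{0\}$ and $T$, and give every other coalition only $T$. As in part (2) above, this is an $\alpha$-representative $\lab{SID}$-frame. Suppose that it $\alpha$-represents an $\lab{SID}$-frame in which $a$ has at most two available actions at a state. Every available joint action of $\{b,c\}$ leaves both outcomes possible. So $a$ has exactly two actions, and switching between them always changes the outcome. Take a joint action of $\{a,b\}$ that forces $0$, and switch the action of $a$. The result is available and forces $1$, although $\{1\}$ is not an alpha power of $\{a,b\}$.
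\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The alpha conditions of Chen, Ju, and {\AA}gotnes characterize all eight classes for any nonempty set of agents. At a state with finitely many successors, the number of actions needed is bounded in terms of the number of successors alone. For at least three agents and at least six successors, we determined its worst-case value exactly in six classes. We also determined it for the actual powers of two agents in all eight classes, and we extended the actual theorem for the independent classes to a mixed theorem for finitely many agents.

Some numbers remain undetermined. For alpha powers, our bounds leave additive gaps of at most $m$ in three places: the classes $\lab D$ and $\lab{SD}$, the classes $\lab{ID}$ and $\lab{SID}$ with $m\leq5$, and the classes $\epsilon$ and $\lab S$ with two agents or $m\leq2$. In the mixed theorem, our bounds leave a factor of $m$ unless determinism is assumed and $m\geq5$. The mixed theorem also does not characterize the actual powers of coalitions $C$ with $1<|C|<|\AG|$.

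\begin{thebibliography}{BEGM10}

\bibitem[BBE19]{BBE}
J.~van Benthem, N.~Bezhanishvili, and S.~Enqvist.
A new game equivalence, its logic and algebra.
\emph{Journal of Philosophical Logic}, 48:649--684, 2019.

\bibitem[BEGM10]{BEGM}
E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
On effectivity functions of game forms.
\emph{Games and Economic Behavior}, 68:512--531, 2010.

\bibitem[Cia26]{Ciardelli}
I.~Ciardelli.
Inquisitive action logic.
arXiv:2606.31866, 2026.

\bibitem[CJ{\AA}26a]{CJA1}
Z.~Chen, F.~Ju, and T.~{\AA}gotnes.
Representation theorems for actual and alpha powers over two-agent general concurrent game frames.
arXiv:2603.04160, 2026.

\bibitem[CJ{\AA}26b]{CJA2}
Z.~Chen, F.~Ju, and T.~{\AA}gotnes.
Representation theorems for actual and alpha powers over general concurrent game frames without assuming independence of agents.
arXiv:2607.10567, 2026.

\bibitem[CJ{\AA}26c]{CJA3}
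Z.~Chen, F.~Ju, and T.~{\AA}gotnes.
Representation theorems for actual powers over two-agent general concurrent game frames.
arXiv:2610.15476, 2026.

\bibitem[GJT13]{GJT}
V.~Goranko, W.~Jamroga, and P.~Turrini.
Strategic games and truly playable effectivity functions.
\emph{Autonomous Agents and Multi-Agent Systems}, 26:288--314, 2013.

\bibitem[Hal35]{Hall}
P.~Hall.
On representatives of subsets.
\emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem[LJ25]{LJ1}
Y.~Li and F.~Ju.
A minimal coalition logic. 2025.

\bibitem[LJ26]{LJ2}
Y.~Li and F.~Ju.
Completeness of coalition logics with seriality, independence of agents, or determinism. 2026.

\bibitem[Mou83]{Moulin}
H.~Moulin.
\emph{The Strategy of Social Choice}.
North-Holland, 1983.

\bibitem[Pau02]{Pauly}
M.~Pauly.
A modal logic for coalitional power in games.
\emph{Journal of Logic and Computation}, 12:149--166, 2002.

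\bibitem[Pel98]{Peleg}
B.~Peleg.
Effectivity functions, game forms, games, and rights.
\emph{Social Choice and Welfare}, 15:67--80, 1998.

\bibitem[Spe28]{Sperner}
E.~Sperner.
Ein Satz \"uber Untermengen einer endlichen Menge.
\emph{Mathematische Zeitschrift}, 27:544--548, 1928.

\end{thebibliography}

\appendix

\section{Product frames with infinitely many agents}
\label{app:product}

Independence combines the joint actions of two coalitions at a time. With infinitely many agents, one may ask for more. Call a general concurrent game frame a \defs{product frame} if, at each state, every profile of individually available actions is available.

\begin{proposition}
Let $\AG$ be any nonempty set, and let $\lab I$ occur in $\XX$. An $\alpha$-representative $\XX$-frame $\alpha$-represents a product $\XX$-frame if and only if, for every state $s$ and every nonempty family $(C_j)_{j\in J}$ of pairwise disjoint coalitions,
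\begin{equation}
\label{eq:complete}
X_j\in\Nal_{C_j}(s)\text{ for all }j\in J\quad\text{implies}\quad\bigcap_{j\in J}X_j\in\Nal_{\bigcup_jC_j}(s).
\end{equation}
\end{proposition}

\begin{proof}
($\Rightarrow$) Choose available joint actions that witness the sets $X_j$. Since $J\neq\emptyset$, some profile $\tau$ is available at $s$. Complete the union of the witnesses by $\tau$. The resulting profile consists of individually available actions, so it is available. Its restriction to $\bigcup_jC_j$ is available, and the outcome set of this restriction is included in every $X_j$.

($\Leftarrow$) Repeat the proof of Theorem~\ref{thm:alpha-enough}, calling every map $C\to P$ admissible. Finiteness of the range was needed only for claim (b). That claim now follows from~\eqref{eq:complete}, applied to the coalitions $\sigma_C^{-1}(p)$ for $p\in P$. All profiles of each local game are available, so we obtain an independent product frame.
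\end{proof}

At a state with finitely many successors the ballot system is finite, so the local game of Theorem~\ref{thm:alpha-enough} already has all its profiles available when $\lab I$ occurs in $\XX$. In general,~\eqref{eq:complete} is an additional requirement. Let $\AG=\ST=\mathbb N$, and let $\Nal_C(s)$ consist of the sets whose complement is a finite subset of $C$. This is an $\alpha$-representative $\lab{SI}$-frame. Each agent $i$ has the power $\mathbb N\setminus\{i\}$, and the intersection of these powers is empty. So the frame $\alpha$-represents an independent frame but no product frame.

\end{document}
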